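# A Short Proof of Asymptotic Normality for Near Optimal Estimators of Average Regression Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu (2020, Theorem 4.1) derives the asymptotic distribution of a series balancing estimator of a linear regression functional, allowing the weight function to be misspecified. We give a short proof whose only probabilistic tools are Markov's inequality and the Lindeberg–Feller theorem. Under the theorem's conditions, the estimated weight is consistent for the projection of the Riesz representer, even when it is inconsistent for the representer itself. The estimator is therefore an iid average up to a negligible error. For a fixed data distribution we prove the theorem exactly as stated. We also cover triangular arrays, where we show that one exponent in the original rate condition needs correction in general.

## 1 Introduction

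Average treatment effects and many related parameters can be estimated by a weighted mean of outcomes. Qiu (2020) chooses the weight in a series space by a minimax calculation and calls the result a *balancing plug-in* (BP) estimator. The main asymptotic result of that paper, Theorem 4.1, gives its limiting distribution without cross fitting and without a consistent estimate of the true weight $\alpha_0$.

The original proof rests on seven lemmas and an auxiliary theorem (Lemmas B.1–B.3, C.1–C.4 and Theorem C.1 there).[^1] It uses a matrix law of large numbers and the maximal inequality of Giné and Koltchinskii (2006). The estimated weight remains in the leading term, which is treated by a conditional Berry–Esseen bound and a characteristic function argument. We know of no other proof of the full statement.

This paper needs none of these tools, for two reasons. First, the normal equations can be centered either at $\alpha_0$ or at its projection onto the series space. The first centering gives the rate that appears in the theorem. The second gives consistency for the projection, however poorly $\alpha_0$ is approximated, so the leading term becomes an iid average. Second, the stochastic equicontinuity term is linear in the estimated coefficients. Cauchy–Schwarz therefore bounds it, and the bound is sharper than the one obtained from the maximal inequality.

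The individual techniques have precedents. The product form of the bias is due to Newey (1994), and second moment bounds for series coefficients are standard from Newey (1997). Our consistency bound is an analogue, for weights, of the result for misspecified regressions in Belloni et al. (2015, Theorem 4.1). Ichimura and Newey (2015) and Newey and Robins (2018) linearize functionals of series estimators, the latter with cross fitting. The closest argument in spirit is that of Han and Ding (2026), who expand a sieve estimator of the average treatment effect around projected weights. Their theorem requires bounded projected weights, a vanishing approximation error for $\alpha_0$ and, in the notation below, $\xi_k^2k\log k/n\to0$. Kong (2025) treats minimax weights under Donsker conditions. Neither result implies the theorem proved here.

Section 2 fixes notation and Section 3 states the results. The complete proof of the theorem is Appendix A together with Appendix B.1. Appendix B.2 proves two side results that the proof does not use.

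[^1]: The version we consulted states Lemmas C.1–C.4 and Theorem C.1 without their proofs. Our comparison is based on those statements and on the tools named in its text.

## 2 Framework

### 2.1 Set-up

We observe $n$ copies of $(Y,X)$. Write $\gamma_0(x):=\mathbb E[Y|X=x]$, $e:=Y-\gamma_0(X)$ and $\sigma^2(x):=\mathbb E[e^2|X=x]$. For each $x$, let $\gamma\mapsto m(x,\gamma)$ be a known linear functional, and abbreviate $m(X,\gamma)$ to $m(\gamma)$. The target is $\theta_0:=\mathbb E[m(\gamma_0)]$, where $\gamma_0\in L^2$. The Riesz representer is the function $\alpha_0\in L^2$ such that
$$\mathbb E[m(\gamma)]=\mathbb E[\alpha_0\gamma]\qquad\text{for all }\gamma\in L^2. \tag{2.1}$$

Let $\mathbb E_n$ denote the sample mean. For functions, $\|f\|_2^2:=\mathbb Ef^2$, $\|f\|_n^2:=\mathbb E_nf^2$ and $\|f\|_\infty:=\sup_x|f(x)|$. For vectors, $\|\cdot\|$ is the Euclidean norm. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, and "wpa1" means with probability approaching one.

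Let $p=(p_1,\dots,p_k)'$ be basis functions with span $\Theta_n$. As in Qiu (2020, Section 3), $k\to\infty$ with $n$. Let $\mathcal L_n$ be the $L^2$ projection onto $\Theta_n$, and write
$$\alpha_l:=\mathcal L_n\alpha_0=a_l'p,\qquad v:=\alpha_0-\alpha_l,\qquad \mathcal L_n\gamma_0=\beta_l'p,\qquad u:=\gamma_0-\beta_l'p .$$
Put $\hat G:=\mathbb E_n[pp']$ and $\hat P:=\mathbb E_n[m(p)]$, with $m$ applied coordinatewise. For a penalty $\lambda_1\ge0$, the BP estimator is
$$\tilde\theta_{BP}:=\mathbb E_n[\tilde\alpha Y],\qquad \tilde\alpha:=\tilde a'p,\qquad \tilde a:=(\hat G\hat G+\lambda_1\hat G)^-\hat G\hat P,$$
where $(\cdot)^-$ is the Moore–Penrose inverse. When $\hat G$ is invertible, $\tilde a$ solves the normal equations
$$(\hat G+\lambda_1I)\tilde a=\hat P. \tag{2.2}$$

### 2.2 A running example

**Example 2.1 (Missing data).** Let $X=(W,T)$, where $T\in\{0,1\}$ indicates that the outcome is observed, and let $m(x,\gamma)=\gamma(w,1)$. If outcomes are missing at random given $W$, then $\theta_0$ is their population mean. The representer is $\alpha_0=T/\mathbb P(T=1|W)$.

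## 3 Asymptotic properties of $\tilde\theta_{BP}$

### 3.1 General characterization

The first three assumptions are those of Qiu (2020). Let $\xi_k:=\sup_x\|p(x)\|$.

**Assumption O.**
1. The observations are iid for each $n$, and (2.1) holds.
2. $\|\sigma\|_\infty\lesssim1$.
3. $\mathbb E[m(\gamma)^2]\lesssim\|\gamma\|_2^2$ for $\gamma\in\Theta_n$ and for $\gamma=u$.

**Assumption L.**
1. The eigenvalues of $G:=\mathbb E[pp']$ are bounded above and away from zero, uniformly in $n$.
2. For some $\beta_b,a_b\in\mathbb R^k$, the errors $r_\gamma:=\|\gamma_0-\beta_b'p\|_\infty$ and $r_\alpha:=\|\alpha_0-a_b'p\|_\infty$ are finite.

**Assumption M.**
1. $\xi_k^2\log k/n\le1$.
2. For some constant $c>0$, $\lambda_{\min}(\hat G)\ge c$ wpa1.

The next assumption matters only when the model changes with $n$.

**Assumption T (triangular arrays).**
1. $\|\alpha_0\|_2+\|\gamma_0\|_2\lesssim1$, and $V=m(\gamma_0)-\theta_0$ satisfies the Lindeberg condition: $\mathbb E[V^2\mathbf 1\{|V|>\epsilon\sqrt n\}]\to0$ for every $\epsilon>0$.
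2. $\mathbb E[\alpha_0^2\|p\|^2]\lesssim\|\alpha_0\|_\infty k$.

For a fixed distribution and functional, Assumption T is automatic. Part 1 holds because $m(\gamma_0)$ is square integrable by O(3). In part 2, either $\|\alpha_0\|_\infty=\infty$, or it is a constant and the left side is at most $\|\alpha_0\|_\infty^2\operatorname{tr}G$. Section 3.2 discusses arrays.

Define[^2]
$$\ell_k:=\sup_{0\ne f\in\gamma_0+\Theta_n}\frac{\|\mathcal L_nf\|_\infty}{\|f\|_\infty},\qquad \delta_n:=\left(\sqrt{\frac{\xi_k^2}{n}}\wedge\sqrt{\frac{\|\alpha_0\|_\infty k}{n}}\right)+r_\alpha ,$$
and let $\sigma_{\tilde\alpha,n}^2:=\mathbb E_n[\tilde\alpha^2\sigma^2]$ and $\sigma_m^2:=\operatorname{Var}(m(\gamma_0))$.

[^2]: Qiu (2020) leaves the class in this supremum unspecified. We follow Belloni et al. (2015, Section 3.2). A larger class only makes the hypotheses below more restrictive. Taking $f=\gamma_0+tp_1$ with $t\to\infty$ shows that $\ell_k\ge1$.

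**Theorem 3.1.** *Let Assumptions O, L and M hold, together with T if the model depends on $n$. Suppose $r_\alpha=O(1)$ and*

(i) $\sqrt n\,r_\alpha r_\gamma\to0$;

(ii) $\delta_nr_\gamma\Big\{\Big[\ell_k\Big(\sqrt{k\log\xi_k}+\dfrac{k\xi_k\log\xi_k}{\sqrt n}\Big)\Big]\wedge\sqrt n\Big\}\to0$;

(iii) $(\|\alpha_0\|_\infty\wedge\ell_k)\,r_\gamma\to0$;

(iv) $\lambda_1=o(1/n)$;

(v) $\max_i|\tilde\alpha(X_i)|=o_p(\sqrt n)$, $\ \sup_x\mathbb E[|e|^3|X=x]\lesssim1$, $\ \inf_x\sigma^2(x)\gtrsim1$ *and* $\|\alpha_0\|_2^2-r_\alpha^2\gtrsim1$.

*Then, with $\psi:=m(\gamma_0)-\theta_0+\alpha_le$,*
$$\sqrt n(\tilde\theta_{BP}-\theta_0)=\sqrt n\,\mathbb E_n\psi+o_p(1). \tag{3.1}$$
*For independent standard normals $Z_1,Z_2$ that are independent of the sample,*
$$\sqrt n(\tilde\theta_{BP}-\theta_0)\xrightarrow{d}\sigma_{\tilde\alpha,n}Z_1+\sigma_mZ_2. \tag{3.2}$$
*If also $\sigma^2_{\tilde\alpha,n}\xrightarrow{p}\mathcal V>0$, then*
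$$\sqrt n(\tilde\theta_{BP}-\theta_0)\xrightarrow{d}N(0,\mathcal V+\sigma_m^2). \tag{3.3}$$

When the right side depends on $n$, the arrow means that the two distribution functions differ by $o(1)$ uniformly. Statements (3.2) and (3.3) are the conclusions of Qiu's Theorem 4.1. The expansion (3.1) is our route to them.

### 3.2 Scope of the assumptions

**Weaker conditions.** The proof never uses $r_\alpha=O(1)$ or the bound on $\max_i|\tilde\alpha(X_i)|$. In place of (ii) and (iv) it needs only
$$\delta_nr_\gamma\,(\xi_k\wedge\ell_k\sqrt k)\to0,\qquad \sqrt n\,\lambda_1\to0. \tag{3.4}$$
If $\xi_k\lesssim\sqrt k$ and $\ell_k\lesssim1$, the first requirement follows from (i) and $r_\gamma k/\sqrt n\to0$. For such bases Qiu (2020, Section 4.3) requires $r_\gamma k^2/n\to0$, up to logarithms.

**Number of basis functions.** Since $k\to\infty$, L(1) and M(1) force $k/n\to0$; see (A.1). The same bounds also give normality when $k$ is proportional to $n$.

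**Proposition 3.1.** *Conclusion (3.3) remains true if M(1) is weakened to $\xi_k^2\lesssim n$.*

**Triangular arrays.** Assumption T(1) makes explicit what the original proof uses: its Lemma B.1 takes both norms to be bounded, and its Lemma B.3 applies the central limit theorem to $m(\gamma_0)$.

Assumption T(2) holds whenever $\|\alpha_0\|_\infty\lesssim1$. It also holds in Example 2.1 without any such bound, because (2.1), O(3) and L(1) give
$$\mathbb E[\alpha_0^2p_j^2]\le\|\alpha_0\|_\infty\mathbb E[m(p_j^2)]=\|\alpha_0\|_\infty\mathbb E[m(p_j)^2]\lesssim\|\alpha_0\|_\infty .$$
For every array, $\mathbb E[\alpha_0^2\|p\|^2]\lesssim\|\alpha_0\|_\infty^2k$. Hence the same proof works without T(2) if $\|\alpha_0\|_\infty$ is squared in the definition of $\delta_n$. With neither T(2) nor the square, the statement for arrays is false.

**Proposition 3.2.** *There is an array satisfying every hypothesis of Theorem 3.1 except T(2), for which the right side of (3.2) is $O_p(1)$ and the left side diverges in probability.*

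## A Basic bounds

Throughout this appendix the conditions of Theorem 3.1 hold. By L(1), M(1) and O(3),
$$k\asymp\mathbb E\|p\|^2\le\xi_k^2\le\frac{n}{\log k}=o(n),\qquad \mathbb E\|m(p)\|^2\lesssim k. \tag{A.1}$$
In particular $\xi_k\to\infty$ and $\xi_k\lesssim\sqrt n$, so (ii) and (iv) imply (3.4). Also $\|\alpha_0\|_\infty\ge\|\alpha_0\|_2\gtrsim1$ by (v), so $r_\gamma\to0$ by (iii).

Next, $\mathcal L_n$ is an orthogonal projection, $u=(I-\mathcal L_n)(\gamma_0-\beta_b'p)$ and $v=(I-\mathcal L_n)(\alpha_0-a_b'p)$. With L(1), T(1) and $\ell_k\ge1$, this gives the standard bounds
$$\mathbb E[pu]=\mathbb E[pv]=0,\quad \|u\|_2\le r_\gamma,\quad \|v\|_2\le r_\alpha,\quad \|u\|_\infty\le2\ell_kr_\gamma,\quad \|a_l\|+\|\beta_l\|\lesssim1. \tag{A.2}$$

Finally, Markov's inequality gives, for any scalar $g$ and any mean zero vector $f$,
$$\|g\|_n=O_p(\|g\|_2),\qquad \|\sqrt n\,\mathbb E_nf\|=O_p\big((\mathbb E\|f\|^2)^{1/2}\big). \tag{A.3}$$

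The rate $\delta_n$ in the next lemma appears in Qiu (2020, Lemma C.2). The second rate, which is free of $r_\alpha$, is what shortens the proof.

**Lemma A.1.** *Let $d:=\tilde a-a_l$. Then*
$$\|d\|+\|d'p\|_n=O_p\Big(\Big(\delta_n\wedge\frac{\xi_k}{\sqrt n}\Big)+\lambda_1\Big)=o_p(1).$$

*Proof.* Work on the event in M(2), where $\|d\|\le c^{-1/2}\|d'p\|_n$. Let $w$ be either $\alpha_l$ or $\alpha_0$. In both cases $\zeta_w:=\mathbb E_n[m(p)-wp]$ has mean zero, by (2.1) and (A.2). Equation (2.2) reads
$$(\hat G+\lambda_1I)d=\zeta_w-\lambda_1a_l+\mathbb E_n[(w-\alpha_l)p].$$
Multiply by $d'$. The left side is then at least $\|d'p\|_n^2$, so Cauchy–Schwarz gives
$$\|d'p\|_n\le c^{-1/2}\big(\|\zeta_w\|+\lambda_1\|a_l\|\big)+\|w-\alpha_l\|_n .$$
Now apply (A.3) to each choice of $w$.

- For $w=\alpha_l$, we have $\mathbb E\|m(p)-wp\|^2\lesssim k+\xi_k^2\|\alpha_l\|_2^2\lesssim\xi_k^2$. The bound is $O_p(\xi_k/\sqrt n+\lambda_1)$.
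- For $w=\alpha_0$, T(2) gives $\mathbb E\|m(p)-wp\|^2\lesssim\|\alpha_0\|_\infty k$. The bound is $O_p(\sqrt{\|\alpha_0\|_\infty k/n}+\lambda_1+r_\alpha)$.

Take the smaller bound. It tends to zero by (A.1) and (3.4). ∎

## B Technical results for Section 3

### B.1 Proof of Theorem 3.1

**Step 1: linearization.** By (2.2) and linearity of $m$, wpa1,
$$\mathbb E_n[\tilde\alpha\,\beta_l'p]=\beta_l'(\hat P-\lambda_1\tilde a)=\mathbb E_n[m(\gamma_0)-m(u)]-\lambda_1\beta_l'\tilde a .$$
Since $Y=\beta_l'p+u+e$ and $\tilde\alpha=\alpha_l+d'p=\alpha_0-v+d'p$, it follows that
$$\tilde\theta_{BP}-\theta_0-\mathbb E_n\psi=-\underbrace{\lambda_1\beta_l'\tilde a}_{T_1}-\underbrace{\mathbb E_n[vu]}_{T_2}+\underbrace{\mathbb E_n[\alpha_0u-m(u)]}_{T_3}+\underbrace{d'\mathbb E_n[pu]}_{T_4}+\underbrace{\mathbb E_n[(d'p)e]}_{T_5}.$$
We bound each term using (A.1)–(A.3) and Lemma A.1.

1. $\sqrt n\,T_1=O_p(\sqrt n\lambda_1)=o_p(1)$ by (3.4).

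2. $\sqrt n\,\mathbb E|T_2|\le\sqrt n\,r_\alpha r_\gamma\to0$ by (i).

3. The summand of $T_3$ has mean zero by (2.1). Also $\|m(u)\|_2\lesssim r_\gamma$ by O(3), and $\|\alpha_0u\|_2\lesssim(\|\alpha_0\|_\infty\wedge\ell_k)r_\gamma$. Hence $\sqrt n\,T_3=o_p(1)$ by (iii).

4. The vector $pu$ has mean zero, and $\mathbb E\|pu\|^2\lesssim r_\gamma^2(\xi_k^2\wedge\ell_k^2k)$. By (3.4), $r_\gamma\to0$ and $\xi_k\lesssim\sqrt n$,
$$\sqrt n\,|T_4|\le\|d\|\,\|\sqrt n\,\mathbb E_n[pu]\|=O_p\big((\delta_n+\lambda_1)\,r_\gamma\,(\xi_k\wedge\ell_k\sqrt k)\big)=o_p(1).$$

5. The vector $d$ depends only on $X_1,\dots,X_n$. Given these, $\sqrt n\,T_5$ has mean zero and variance $\lesssim\|d'p\|_n^2=o_p(1)$. So $\sqrt n\,T_5=o_p(1)$ by the conditional Markov inequality.

This proves (3.1).

**Step 2: the variance.** Let $s_n:=\|\alpha_l\sigma\|_2$. Since $\|\alpha_l\|_2^2=\|\alpha_0\|_2^2-\|v\|_2^2$, conditions (v), O(2) and T(1) give $s_n\asymp1$. Moreover $|\alpha_l|\le\|a_l\|\xi_k\lesssim\xi_k$. Therefore
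$$\operatorname{Var}\big(\|\alpha_l\sigma\|_n^2\big)\lesssim\frac{\xi_k^2}{n}\to0,\qquad \big|\sigma_{\tilde\alpha,n}-\|\alpha_l\sigma\|_n\big|\lesssim\|d'p\|_n=o_p(1).$$
Hence $\sigma_{\tilde\alpha,n}=s_n+o_p(1)$.

**Step 3: the limit.** The two parts of $\psi$, namely $m(\gamma_0)-\theta_0$ and $\alpha_le$, are centered and uncorrelated. Thus $\omega_n^2:=\mathbb E\psi^2=s_n^2+\sigma_m^2\gtrsim1$.

The first part satisfies the Lindeberg condition by T(1). The second does because $\mathbb E|\alpha_le|^3\lesssim\xi_k=o(\sqrt n)$. Their sum then does too, since
$$(x+y)^2\mathbf 1\{|x+y|>2t\}\le4x^2\mathbf 1\{|x|>t\}+4y^2\mathbf 1\{|y|>t\}.$$
The Lindeberg–Feller theorem and (3.1) give
$$\sqrt n(\tilde\theta_{BP}-\theta_0)/\omega_n\xrightarrow{d}N(0,1).$$
By Step 2,
$$(\sigma_{\tilde\alpha,n}Z_1+\sigma_mZ_2)/\omega_n=(s_nZ_1+\sigma_mZ_2)/\omega_n+o_p(1)\xrightarrow{d}N(0,1).$$
Convergence to a continuous distribution function is uniform, so (3.2) follows. If $\sigma_{\tilde\alpha,n}^2\xrightarrow{p}\mathcal V$, then $s_n^2\to\mathcal V$ by Step 2, which gives (3.3). ∎

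### B.2 Additional results

**Proof of Proposition 3.1.** The $O_p$ bound in Lemma A.1 still holds and is now $O_p(1)$. The bounds on $T_1,\dots,T_4$ are unchanged. Hence
$$\sqrt n(\tilde\theta_{BP}-\theta_0)=M_n+Q_n+o_p(1),\qquad M_n:=\sqrt n\,\mathbb E_n[m(\gamma_0)-\theta_0],\quad Q_n:=\sqrt n\,\mathbb E_n[\tilde\alpha e].$$

We condition on the covariates, as in Qiu (2020, Lemma B.3). By Lindeberg's replacement bound, the characteristic function of a sum of independent centered variables differs from that of the normal law with the same variance by at most $|t|^3$ times the sum of their third absolute moments. For $Q_n$, that sum is $\lesssim n^{-1/2}\max_i|\tilde\alpha(X_i)|\,\|\tilde\alpha\|_n^2=o_p(1)$. Thus $\mathbb E[\exp(\mathrm itQ_n)|X_1,\dots,X_n]\xrightarrow{p}\exp(-t^2\mathcal V/2)$.

Since $M_n$ depends only on the covariates, bounded convergence gives
$$\mathbb E\exp(\mathrm it(M_n+Q_n))=\exp(-t^2\mathcal V/2)\,\mathbb E\exp(\mathrm itM_n)+o(1).$$
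Here $\sigma_m\lesssim1$ by O(3) and T(1), and the Lindeberg–Feller theorem for $M_n$ finishes the proof. ∎

**Proof of Proposition 3.2.**

*Construction.* Let $B=n^{1/3}$, $K=\lceil n^{1/4}\rceil$, $r=n^{-1/24}$ and $\lambda_1=0$. Take $X=(U,W)$, where $U,W,e$ are independent, $e\sim N(0,1)$, and $W$ is uniform on $\{1,2\}$. Let $U$ have density $f=1/B$ on $[0,1/B)$ and $f=1+1/B$ on $I_0:=[1/B,1]$.

Split $[0,1/B)$ into equal intervals $I_1,\dots,I_K$. Put $\pi_j:=\mathbb P(U\in I_j)$ and $N:=n\pi_1=n/(KB^2)\asymp n^{1/12}$. With $k=K+1$, define
$$p_j=\pi_j^{-1/2}W\mathbf 1\{U\in I_j\}\quad(0\le j\le K),\qquad \gamma_0=r(5-3W)\mathbf 1\{U<1/B\},$$
$$m(x,\gamma)=\frac12\int_0^1[\gamma(t,1)+2\gamma(t,2)]\,dt .$$

*The hypotheses.* We have $G=\frac52I$ and $\alpha_0=W/f(U)\in\Theta_n$, with $\frac52\le\|\alpha_0\|_2^2\le5$ and $\|\alpha_0\|_\infty=2B$. Assumption O(3) follows from $m(\gamma)=\mathbb E[\alpha_0\gamma]$. Also $m(\gamma_0)=0$, so $\theta_0=\sigma_m=0$ and T(1) holds.

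We may take $r_\alpha=0$ and $r_\gamma=2r$. Projecting cell by cell gives $\ell_k\le2\,\mathbb EW/\mathbb EW^2=6/5$. Finally, $\xi_k=2B\sqrt K\asymp n^{11/24}$ and $\delta_n\asymp n^{-5/24}$. So M(1), (i), (iii) and (iv) hold, and the expression in (ii) is $O(n^{-1/24}\log n)$.

Let $N_j$ count the observations with $U_i\in I_j$. By Chernoff's bound, $n\pi_j/2\le N_j\le2n\pi_j$ for all $j$, except with probability at most $2k\exp(-N/8)\to0$. On this event the diagonal matrix $\hat G$ has entries
$$\hat G_{jj}=(n\pi_j)^{-1}\sum_{U_i\in I_j}W_i^2\ge\tfrac12 .$$
Since $\hat P=Ga_l$, we get $\tilde\alpha=5\alpha_0/(2\hat G_{jj})$ on cell $j$, and so $0\le\tilde\alpha\le5\alpha_0\le10B$. This verifies M(2) and (v). It also shows that $\sigma_{\tilde\alpha,n}$ and $\sqrt n\,\mathbb E_n[\tilde\alpha e]$ are $O_p(1)$.

*The bias.* Let $S_j$ be the average of the signs $s_i:=3-2W_i$ in cell $j$. Since $W_i(5-3W_i)=2s_i$ and $W_i^2=(5-3s_i)/2$,
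$$\mathbb E_n[\tilde\alpha\gamma_0]=\frac{10r}{KB}\sum_{j=1}^K\frac{S_j}{5-3S_j}\ \ge\ \frac{10r}{KB}\sum_{j=1}^K\Big(\frac{S_j}{5}+\frac{3S_j^2}{40}\Big).$$
Given $U_1,\dots,U_n$, the $S_j$ are independent and centered, with second moments $1/N_j$ and fourth moments at most $3/N_j^2$. By Chebyshev's inequality,
$$\sum_{j=1}^KS_j=O_p\big(\sqrt{K/N}\big),\qquad \sum_{j=1}^KS_j^2\ge\frac{K}{2N}-O_p\big(\sqrt K/N\big).$$
Because $K/N\to\infty$, wpa1
$$\sqrt n\,\mathbb E_n[\tilde\alpha\gamma_0]\gtrsim\frac{\sqrt n\,r}{BN}\asymp n^{1/24}.$$
Hence $\sqrt n(\tilde\theta_{BP}-\theta_0)$ diverges in probability. ∎
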